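# Sharp Worst-Case Measurement Bounds in Terms of Energy Overlap for Spatially-Localized Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor network can save transport energy by forming each compressive measurement inside one cluster. For $N$ sensors in $N_c$ equal clusters, Lee and Ortega bounded the number of measurements of a $K$-sparse signal by $O(K\beta N_c\log^2N)$, where $\beta$ is the maximum energy overlap between a cluster and a basis function. We show that, for every orthonormal basis with $K\beta N_c\le N$, any fixed $K$-sparse signal is recovered with high probability from $(1+\epsilon)N\psi(K\beta N_c/N)$ measurements, provided this number exceeds $C_\epsilon N_c\log(2N_c)$. Here $\psi(\rho)\le2\rho\log(e/\rho)$ is the Donoho–Tanner curve of dense Gaussian sensing. The leading term is exact in the worst case whenever $K\beta$ is an integer and $1/\beta$ is a power of two dividing $N_c$. We also treat unequal clusters, and we show that $O(K\beta N_c\log(eN/(K\beta N_c))+N_c\log N_c)$ measurements recover all $K$-sparse signals simultaneously.

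## I. INTRODUCTION

In a multi-hop sensor network, a linear measurement is cheap only if the sensors that contribute to it are close together. Compressed sensing (CS) is therefore often carried out cluster by cluster, which makes the measurement matrix block diagonal. This lowers the cost of one measurement but may raise the number of measurements. To compare clusterings, one has to know that number accurately.

Lee and Ortega [1] related it to the maximum energy overlap $\beta$. Their main theorem gives the sufficient condition

$$M=O(K\beta N_c\log^2N).\tag{1}$$

One logarithm comes from a coherence estimate. The other comes from the recovery theorem of Candès and Romberg [2], which also assumes random signs. Using [3] instead allows arbitrary signs but leaves both logarithms.

Later work studied the restricted isometry property (RIP) of block diagonal matrices, which gives recovery of all sparse signals at once. Refining Eftekhari et al. [4], Chun and Adcock [5] obtained a condition that reads, in our notation,

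$$M\gtrsim K\beta N_c\log^2(2K)\log(2N)\log(2M).\tag{2}$$

Koep et al. [6] treated group sparsity and asked whether such logarithmic factors can be reduced. Exact thresholds are known for dense Gaussian matrices [7], [8], and for block diagonal problems that separate into independent blocks [9]. A general basis couples the blocks, and we know of no sharp bound in terms of $\beta$ for that case.

We make two main contributions. First, we show that clustering costs no more than multiplying the sparsity by $\beta N_c$ in the *exact* dense threshold, once every cluster sends a sufficiently large multiple of $\log(2N_c)$ measurements. Hadamard-type bases attain this bound, including its constant. Second, under the same proviso, we recover all sparse signals simultaneously with the four logarithms of (2) replaced by the single factor $\log(eN/(K\beta N_c))$. A complementary result, which needs no proviso, removes one logarithm from (1).

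Our starting point is Gordon's inequality [10], in the block form used by Akhtiamov et al. [11], and the distance-to-subdifferential bound of [12]. These lead to a Gaussian vector whose blocks carry weights that *depend on the vector itself*. The new step is to couple this vector to a martingale, at a cost only logarithmic in $N_c$.

Section II formulates the problem, Section III states the upper bounds, and Section IV proves lower bounds. The remaining proofs are in the Appendix.

## II. PROBLEM FORMULATION

The sensor readings, ordered by cluster, form a vector $x=\Psi a$. The matrix $\Psi$ is $N\times N$ and orthogonal, and $a$ has at most $K\ge1$ nonzero entries. We say that a matrix $A$ *recovers* $a$ if $a$ is the unique minimizer of $\|z\|_1$ subject to $Az=Aa$.

### A. Spatially-Localized Projections

Let $\Psi_i$ consist of the $n_i$ rows of $\Psi$ that belong to cluster $i$. We consider two measurement models.

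*Model P (prescribed numbers).* The matrix $A$ stacks the blocks $m_i^{-1/2}G_i\Psi_i$, where the $G_i$ are independent $m_i\times n_i$ standard Gaussian matrices.

*Model R (random down-sampling, as in [1]).* All clusters have size $n=N/N_c$. The matrix $\Phi$ is block diagonal with independent orthogonalized Gaussian, that is Haar, blocks. The matrix $A$ consists of $M\le N$ rows of $\Phi\Psi$, chosen uniformly without replacement.

Recovery depends only on $\ker A$ and is preserved when rows are added. Given the numbers $m_i$ of rows chosen from the clusters, Model R has the same kernel distribution as Model P.

### B. Energy Overlap

Write $\|\cdot\|$ for the Euclidean norm, and put

$$B_{ij}=\|\Psi_ie_j\|^2,\qquad\beta_i=\max_jB_{ij},\qquad\beta=\max_i\beta_i,\qquad\kappa=K\beta .$$

Orthogonality gives $\sum_iB_{ij}=1$ and $\sum_jB_{ij}=n_i$. In particular $\beta\ge1/N_c$. In Model R we assume throughout that $\kappa\le n$, since otherwise (1) is vacuous.

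## III. THEORETICAL RESULT

### A. Definitions and Assumptions

We make no assumption on the entries of $\Psi$ or on the signs of $a$. Throughout, $\epsilon,\delta,\eta\in(0,1)$. The positive constants $c,C$ are absolute, and $C_\epsilon,C_\delta$ depend only on their subscripts. For $g\sim N(0,1)$ and $0<\rho\le1$, define

$$F(\theta)=E(|g|-\theta)_+^2,\qquad\psi(\rho)=\min_{\theta\ge0}\{\rho(1+\theta^2)+(1-\rho)F(\theta)\}.$$

The elementary bounds $\Pr(|g|\ge\theta+1)\le F(\theta)\le e^{-\theta^2/2}$ give

$$c\rho\log(e/\rho)\le\psi(\rho)\le2\rho\log(e/\rho).\tag{3}$$

The function $\psi$ describes dense sensing. The following known statement combines [8, Thm. 7.1] with [13, Prop. 1].

**Theorem 3.1 (dense threshold):** Let $z\in\mathbb R^n$ have exactly $k\ge1$ nonzero entries. An $m\times n$ Gaussian matrix recovers $z$ with probability at least $1-\eta$ if $\sqrt m\ge\sqrt{n\psi(k/n)}+C\sqrt{\log(2/\eta)}$. It recovers $z$ with probability at most $\eta$ if $\sqrt m\le\sqrt{n\psi(k/n)}-C\sqrt{\log(2/\eta)}$.

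### B. Main Result

Let $h_i\sim N(0,I_{n_i})$ be independent, and set $v(\lambda)=\sum_i\lambda_i\Psi_i^Th_i$. For fixed weights $\lambda$, the coordinates of $v(\lambda)$ are Gaussian. We first show that their relevant moments survive, up to a small perturbation, when $\lambda$ is chosen after seeing $h$.

**Proposition 3.2:** Let $\theta\ge0$ and $r,b>0$. Let $\lambda=\lambda(h)$ be measurable, with each $\lambda_i$ taking at most $Q$ values, all nonnegative. Suppose that $\|\lambda\|\le r$ and $\sum_i\lambda_i^2\beta_i\le b$. Put

$$s_j=E\sum_i\lambda_i^2B_{ij},\qquad\tau=(1+\delta)\theta\sqrt b .$$

On an extended probability space there is a random vector $u$ such that

$$E\|v(\lambda)-u\|^2\le C_\delta r^2\log(2N_cQ),\tag{4}$$

and, for every $j$,

$$Eu_j=0,\qquad Eu_j^2=s_j,\qquad E(|u_j|-\tau)_+^2\le(1+\delta)F(\theta)s_j .\tag{5}$$

The proof is in Appendix A. Since (5) is linear in $s_j$, summing over $j$ produces the cluster sizes rather than $N$. This leads to the main theorem.

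**Theorem 3.3:** Fix any orthogonal $\Psi$ and any $K$-sparse $a$. In each of the following cases, $a$ is recovered with probability at least $1-\eta$.

(a) In Model P, for some $\theta\ge0$ and every $i$,

$$m_i\ge\max\Big\{(1+\epsilon)w_i,\ C_\epsilon\log\frac{2N_c}\eta\Big\},\qquad w_i=K\beta_i(1+\theta^2)+(n_i-K\beta_i)F(\theta).$$

(b) In Model R,

$$M\ge\max\Big\{(1+\epsilon)N\psi\Big(\frac{K\beta N_c}N\Big),\ C_\epsilon N_c\log\frac{2N_c}\eta\Big\}.\tag{6}$$

By (3), the first term of (6) is at most $2(1+\epsilon)K\beta N_c\log(eN/(K\beta N_c))$. If $\kappa/n$ and $\eta$ are fixed, that term dominates whenever $\log(2N_c)=o(n)$. If in addition $\beta=1/N_c$, then (6) is the dense threshold itself, so localization costs nothing to leading order.

Part (a) covers unequal clusters, which the clustering algorithm of [1] produces but its theorem excludes. If $K\sum_i\beta_i\le N$, the best $\theta$ gives $\sum_iw_i=N\psi(K\sum_i\beta_i/N)$. Thus $\beta N_c$ improves to $\sum_i\beta_i$, with an allocation that uses no information about the signal except $K$.

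The same proposition gives a uniform guarantee. Let $\sigma_K(a)$ be the $\ell_1$ distance from $a$ to the $K$-sparse vectors.

**Theorem 3.4:** In Model P, let $n_i\le n$ and $m_i=m\ge C_\epsilon\log(2N_c/\eta)$ for all $i$, and fix $\theta\ge0$. With probability at least $1-\eta$,

$$\|Az\|\ge\Big(1-\epsilon-\sqrt{nF(\theta)/m}\Big)\|z\|-\theta\sqrt{\beta/m}\,\|z\|_1\qquad\text{for all }z.\tag{7}$$

Suppose also that $(1-2\epsilon)\sqrt m\ge2\theta\sqrt\kappa+\sqrt{nF(\theta)}$. On the same event, for all $a,y,\Delta$ with $\|y-Aa\|\le\Delta$, every minimizer $\hat a$ of $\|z\|_1$ subject to $\|y-Az\|\le\Delta$ satisfies

$$\|\hat a-a\|\le\epsilon^{-1}\big(2\Delta+\sigma_K(a)/\sqrt K\big).\tag{8}$$

In Model R, all $K$-sparse vectors are recovered simultaneously with probability at least $1-\eta$ if

$$M\ge CN_c\big[\kappa\log(en/\kappa)+\log(2N_c/\eta)\big].\tag{9}$$

Both theorems are proved in Appendix B. When $\kappa$ is small, the term $N_c\log N_c$ may dominate. For that range we adapt the golfing scheme of [14], [3] in Appendix C.

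**Theorem 3.5:** In Model R, any fixed $K$-sparse vector is recovered with probability at least $1-\eta$ if

$$M\ge CK\beta N_c\log\frac{2n}{\beta\eta}.$$

Since $n/\beta\le N$, this removes a factor $\log N$ from (1) for all parameter values.

## IV. OPTIMALITY OF THE BOUNDS

Let $1/\beta$ be a power of two dividing $N_c$. Let $H$ be the orthogonal Sylvester–Hadamard matrix of order $1/\beta$, and take

$$\Psi=I_{\beta N_c}\otimes H\otimes I_n .$$

This basis has maximum energy overlap $\beta$. Replacing $I_n$ by another orthogonal matrix, such as the DCT, does not change the law of $A$. The lower bounds are therefore not caused by large entries of $\Psi$.

**Theorem 4.1:** For this basis, the following hold in Model R.

(a) If $\kappa$ is an integer, there is a $K$-sparse vector that is recovered with probability at most $\eta$ whenever

$$M\le(1-\epsilon)N\psi(K\beta N_c/N)-C_\epsilon N_c\log(2/\eta).$$

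(b) If $K$ is a power of two and each $K$-sparse vector is recovered with probability at least $3/4$, then

$$M\ge c\min\big\{N,\ N_c[\kappa\log(en/\kappa)+\min(1,\kappa)\log K]\big\}.$$

(c) If $\kappa\ge1$ and all $K$-sparse vectors are recovered simultaneously with probability at least $3/4$, then $M\ge c\min\{N,N_c\log N_c\}$.

*Proof:* We use a block version of the Dirac comb of [15]. Index the first $1/\beta$ clusters by a vector space over $\mathbb F_2$, so that $H_{il}=\sqrt\beta(-1)^{i\cdot l}$. For (a) and (b), take a subspace $V$ of size $\min(K,1/\beta)$ and a vector $z\in\mathbb R^n$ with $k=K/|V|$ nonzero entries. Put $a=1_V\otimes z$, extended by zero. Then $\Psi a$ is a multiple of $1_{V^\perp}\otimes z$.

Let $\mu$ be the number of rows chosen from the clusters in $V^\perp$, so that $E\mu=M|V^\perp|/N_c$. Given $\mu$, the kernel of these rows, acting on $z$, has the law of the kernel of a $\mu\times n$ Gaussian matrix. Competitors of the form $1_V\otimes z'$ show that recovery of $a$ requires recovery of $z$ by these rows.

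In (a), $|V^\perp|=1$ and $k=\kappa$. Chernoff's bound, which is valid without replacement [16], gives $\mu\le(1+\epsilon/2)M/N_c+C_\epsilon\log(2/\eta)$ with probability at least $1-\eta/2$. Theorem 3.1 now proves (a).

In (b), recovery requires $\mu\ge1$. It also requires $\mu\ge\log_2|V^\perp|$. Otherwise some $l\notin V$ is orthogonal to every sampled index in $V^\perp$, and $1_{V+l}\otimes z$ has the same measurements and norm as $a$. Together with Theorem 3.1 and (3), this shows that $\mu\ge c[k\log(en/k)+\log|V^\perp|]$ with probability at least $1/2$. Since $k=\max(1,\kappa)$ and $|V^\perp|=\max(1,1/\kappa)$, taking expectations gives

$$M\ge cN_c\kappa\log(en/\kappa).\tag{10}$$

Next consider $P\ge4$ disjoint groups, each containing a fraction $p$ of the rows. Suppose that $M\le\min\{N/2,(\log P)/(8p)\}$. Each group is missed with probability at least $(1-2p)^M\ge P^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some group is missed with probability at least $1/2$.

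Apply this to the $|V|$ cosets of $V^\perp$, for which $1/p=N_c\min(1,\kappa)$. If $i+V^\perp$ is missed, then $((-1)^{i\cdot l}1_V(l))_l\otimes z$ is a kernel vector supported in the support of $a$, so recovery fails. Hence $M\ge c\min\{N,N_c\min(1,\kappa)\log|V|\}$ when $|V|\ge4$. Now $\log K=\log|V|+\log k$, and (10) absorbs both the term $\log k$ and the case $|V|<4$. This proves (b).

For (c), take all the clusters as groups. A missed cluster puts a row of $\Psi$ in the kernel, and that row has $1/\beta\le K$ nonzero entries. The case $N_c<4$ is trivial. □

By (a), the leading term of (6) is exact. For $K$ a power of two and constant failure probability, the bounds also match in order, after capping at $N$, in the following cases:

- Theorem 3.5 is optimal when $\kappa\le1$.
- Condition (9) is optimal for simultaneous recovery when $\kappa\ge1$.
- Condition (6) is optimal when $\kappa\ge1$ and $\log N_c=O(\kappa\log(en/\kappa)+\log K)$.

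## V. CONCLUSION

Once each cluster sends logarithmically many measurements, spatially-localized CS performs at least as well, to leading order, as dense Gaussian CS at sparsity $K\beta N_c$. Hadamard-type bases show that this comparison is exact in the worst case. We have not determined the best constant for simultaneous recovery, or its order when $\kappa<1$. It also remains open whether $\log N_c$ in (6) can be replaced by $\log K$.

## APPENDIX

### A. Proof of Proposition 3.2

We reveal the clusters in order of decreasing weight and correct each revealed block to make it conditionally Gaussian. The idea of charging an adaptive choice by its entropy is taken from [17], and the sequential coupling from [18]. The preliminary sampling is Maurey's empirical method.

**Theorem A.1 (Talagrand [18]):** Let $\xi$ have density $f$ with respect to the standard Gaussian measure. Its Knothe–Rosenblatt rearrangement $\xi'$ is standard Gaussian, and $E\|\xi-\xi'\|^2\le2E\log f(\xi)$.

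*Step 1: estimating the variances in advance.* Put $t_j=b^{-1}\sum_i\lambda_i^2B_{ij}\in[0,1]$. Let $q=q(\delta)$ be an integer, to be chosen in Step 4.

Given $h$, draw $I_1,\dots,I_q$ independently, each equal to $i$ with probability $\lambda_i^2\beta_i/b$ and to $0$ with the remaining probability. Let $\hat t_j$ be the average of the numbers $B_{I_lj}/\beta_{I_l}\in[0,1]$, read as $0$ when $I_l=0$. Given $h$, these numbers are independent with mean $t_j$. Hence

$$E\hat t_j=Et_j,\qquad E(\hat t_j-t_j)^2\le Et_j/q.\tag{11}$$

Write $\omega_0=(I_1,\dots,I_q)$.

*Step 2: the coupling.* Order the clusters as $i_1,\dots,i_{N_c}$ so that $\ell_k=\lambda_{i_k}$ is nonincreasing, breaking ties by index. Put $\omega_k=(i_k,\ell_k)$ and $\xi_k=h_{i_k}$. Reveal

$$\omega_0,\ \omega_1,\ \xi_1,\ \omega_2,\ \xi_2,\ \dots$$

in this order, and let $\mathcal G_k$ be generated by everything up to and including $\omega_k$. Let $\pi_k$ be the conditional probability of the observed value of $\omega_k$, given what precedes it. Let $f_k$ be the conditional density of $\xi_k$ given $\mathcal G_k$, relative to Gaussian measure, evaluated at $\xi_k$.

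Fix a possible value $o$ of $(\omega_0,\dots,\omega_k)$. It specifies distinct indices $i_1,\dots,i_k$. The joint density of $o$ and $\xi_1,\dots,\xi_k$, relative to counting and Gaussian measure, is

$$\Pr\big[(\omega_0,\dots,\omega_k)=o\mid h_{i_1},\dots,h_{i_k}\big]\le1 .$$

By the chain rule this density equals $\pi_0\prod_{l=1}^k\pi_lf_l$. Thus, almost surely,

$$\sum_{l=1}^k\log f_l\le\sum_{l=0}^k\log(1/\pi_l)\qquad\text{for every }k.$$

Multiply by $\ell_k^2-\ell_{k+1}^2\ge0$, with $\ell_{N_c+1}=0$, and sum over $k$:

$$\sum_{k\ge1}\ell_k^2\log f_k\le\ell_1^2\log(1/\pi_0)+\sum_{k\ge1}\ell_k^2\log(1/\pi_k).\tag{12}$$

We have $E\log(1/\pi_0)\le q\log(N_c+1)$. For $k\ge1$, the variable $\omega_k$ takes at most $N_cQ$ values, so $E(1/\pi_k)\le N_cQ$. Moreover,

$$\log(1/\pi_k)\le\log(N_c^2Q)+\frac1{N_c^2Q\,\pi_k}.$$

The negative part of $\log f_k$ is integrable because $f\log f\ge-1/e$. Since $\sum_k\ell_k^2\le r^2$, taking expectations in (12) gives

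$$E\sum_k\ell_k^2\log f_k\le r^2\big[q\log(N_c+1)+\log(N_c^2Q)+1\big].\tag{13}$$

Apply Theorem A.1 conditionally on $\mathcal G_k$. The rearrangement is built from conditional distribution functions, so it is jointly measurable. We obtain $\xi_k'$, determined by $\mathcal G_k$ and $\xi_k$, which is standard Gaussian given $\mathcal G_k$. Define

$$u=\sum_k\ell_k\Psi_{i_k}^T\xi_k' .$$

By orthogonality, $\|v(\lambda)-u\|^2=\sum_k\ell_k^2\|\xi_k-\xi_k'\|^2$. As $\ell_k$ is $\mathcal G_k$-measurable, (13) proves (4).

*Step 3: one coordinate.* Fix $j$, and write $t=t_j$ and $\hat t=\hat t_j$. Given $\mathcal G_k$, the $k$th summand of $u_j/\sqrt b$ is centered Gaussian with variance $\ell_k^2B_{i_kj}/b$. These variances sum to $t$. This proves the first two claims of (5).

Interpolate each summand by an independent Brownian bridge, scaled by its conditional standard deviation. After the last summand, continue with an independent Brownian motion. This gives a continuous martingale whose initial $\sigma$-field contains $\omega_0$. By the Dambis–Dubins–Schwarz theorem, there is a standard Brownian motion $W$ with $W_t=u_j/\sqrt b$. In its filtration, $t$ is a stopping time and $\hat t$ is known at time $0$.

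Assume $\theta>0$. Put $\vartheta=(1+\delta)\theta$ and $\mathcal E=\{\max_{s\le t}|W_s|\ge\vartheta\}$. Let $\sigma\le1$ be the minimum of $t$ and the first time that $|W|$ reaches $\vartheta$. Optional stopping for the martingale $e^{-\vartheta^2s/2}\cosh(\vartheta W_s)$ gives

$$E\big[e^{-\vartheta^2\sigma/2}(\cosh(\vartheta W_\sigma)-1)\big]=E\big[1-e^{-\vartheta^2\sigma/2}\big]\le\vartheta^2Et/2 .$$

Therefore

$$\Pr(\mathcal E)\le\chi Et,\qquad\chi=\frac{\vartheta^2e^{\vartheta^2/2}}{2(\cosh(\vartheta^2)-1)} .$$

By Itô's formula,

$$E(|W_t|-\vartheta)_+^2=E\int_0^t1_{\{|W_s|>\vartheta\}}\,ds\le E(|W_{\hat t}|-\vartheta)_+^2+E\big[(t-\hat t)_+1_{\mathcal E}\big].$$

Since $\hat t\le1$ is independent of $W$, the first term on the right is at most $F(\vartheta)E\hat t\le F(\theta)Et$. The second is at most $\Pr(\mathcal E)$. By (11) and Cauchy–Schwarz, it is also at most $\sqrt{\Pr(\mathcal E)Et/q}$. Hence

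$$E(|W_t|-\vartheta)_+^2\le\big[F(\theta)+\min\{\chi,\sqrt{\chi/q}\}\big]Et.\tag{14}$$

*Step 4: choice of $q$.* Choose $\theta_0(\delta)>0$ with $(1+\delta)F(\theta_0)\ge1$. For $\theta\le\theta_0$, the last claim of (5) follows from $Eu_j^2=s_j$.

As $\theta\to\infty$, we have $\log\chi\sim-(1+\delta)^2\theta^2/2$ and $\log F(\theta)\sim-\theta^2/2$. So $\chi\le\delta F(\theta)$ for all $\theta\ge\theta_1(\delta)$. Finally, choose $q$ so that $\sqrt{\chi/q}\le\delta F(\theta)$ on the compact interval $[\theta_0,\theta_1]$. This $q$ depends only on $\delta$, and (14) completes the proof. □

### B. Proof of Theorems 3.3 and 3.4

Put $r=(\min_im_i)^{-1/2}$. Let $\Lambda$ be the set of vectors $(\alpha_i/\sqrt{m_i})_i$ such that $\|\alpha\|\le1$ and each $\alpha_i$ is a nonnegative integer multiple of $\delta/\sqrt{N_c}$. On $\Lambda$ we have $\|\lambda\|\le r$, and each coordinate takes at most $Q\le1+\sqrt{N_c}/\delta$ values. Below, $\delta$ is a fixed multiple of $\epsilon$. We take $C_\epsilon$ large enough that the right side of (4) is at most $\delta^2$.

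**Lemma B.1:** Let $\mathcal S$ be a nonempty compact set of unit vectors, let $f$ be continuous, and put

$$Z=\max_{\lambda\in\Lambda,\ z\in\mathcal S}\big[\langle v(\lambda),z\rangle-f(z)\big].$$

In Model P, suppose that $\min_im_i\ge C\delta^{-2}\log(2N_c/\eta)$. With probability at least $1-\eta$,

$$\|Az\|+f(z)\ge1-4\delta-EZ\qquad\text{for all }z\in\mathcal S .$$

*Proof:* Write $x_i=\Psi_iz$, and let $y=(y_i)$, with $y_i\in\mathbb R^{m_i}$, range over the unit ball. With independent standard Gaussian $\gamma_i\in\mathbb R$ and $g_i\in\mathbb R^{m_i}$, consider the processes of [11]:

$$X_{z,y}=\langle y,Az\rangle+\sum_i\frac{\gamma_i\|x_i\|\|y_i\|}{\sqrt{m_i}},\qquad Y_{z,y}=\sum_i\frac{\|x_i\|\langle g_i,y_i\rangle-\|y_i\|\langle h_i,x_i\rangle}{\sqrt{m_i}} .$$

The difference $EX_{z,y}X_{z',y'}-EY_{z,y}Y_{z',y'}$ equals

$$\sum_im_i^{-1}\big(\|x_i\|\|x_i'\|-\langle x_i,x_i'\rangle\big)\big(\|y_i\|\|y_i'\|-\langle y_i,y_i'\rangle\big).$$

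It is nonnegative, and it vanishes when $z=z'$. Under these conditions Gordon's inequality [10] states that $\min_z\max_y(X_{z,y}+f(z))$ stochastically dominates $\min_z\max_y(Y_{z,y}+f(z))$.

The variable $Z$ is $r$-Lipschitz in $h$. By Gaussian concentration, with probability at least $1-\eta/2$ we have $Z\le EZ+\delta$ and $\|g_i\|\ge(1-\delta)\sqrt{m_i}$ for all $i$.

Given $z$, round $\|x_i\|$ down to a multiple $\alpha_i$ of $\delta/\sqrt{N_c}$, and take $y_i=\alpha_ig_i/\|g_i\|$. Then $\sum_i\alpha_i\|x_i\|\ge1-\delta$. On the event above,

$$Y_{z,y}+f(z)\ge(1-\delta)^2-Z\ge1-3\delta-EZ .$$

Finally, with probability at least $1-\eta/2$, we have $\gamma_i\le\delta\sqrt{m_i}$ for all $i$. In that case $\max_yX_{z,y}\le\|Az\|+\delta$ for every $z\in\mathcal S$. □

*Proof of Theorem 3.3:* Consider (a). The case $a=0$ is trivial. If $\theta=0$, then $m_i\ge n_i$ and $A$ is injective almost surely. Otherwise let $T$ be the support of $a$, and take $\delta=\epsilon/40$, $f=0$ and

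$$\mathcal S=\{z:\ \|z\|=1,\ \langle\operatorname{sgn}a,z\rangle+\|z_{T^c}\|_1\le0\}.$$

The vector $a$ is recovered if $\ker A$ misses $\mathcal S$.

Put $\Gamma=K(1+\theta^2-F(\theta))>0$, so that $w_i=\Gamma\beta_i+n_iF(\theta)$. On $\Lambda$ we have $\sum_i\lambda_i^2w_i\le1/(1+\epsilon)$. Split $\Lambda$ into at most $\lceil1/\delta\rceil$ nonempty classes according to

$$(l-1)\delta\le\Gamma\sum_i\lambda_i^2\beta_i<l\delta .$$

Let $Z_l$ be the maximum of $\langle v(\lambda),z\rangle$ over class $l$ and $z\in\mathcal S$. Let $\lambda(h)$ be the first maximizer in a fixed ordering, and apply Proposition 3.2 with $b=l\delta/\Gamma$.

Let $\mathcal D$ be the set of vectors that equal $\tau\operatorname{sgn}a$ on $T$ and have modulus at most $\tau$ elsewhere. Their inner products with elements of $\mathcal S$ are nonpositive. Hence

$$Z_l\le\operatorname{dist}(v(\lambda),\mathcal D)\le\|v(\lambda)-u\|+\operatorname{dist}(u,\mathcal D).$$

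Using (5), $s_j\le b$ and $\sum_js_j=E\sum_i\lambda_i^2n_i$, we obtain

$$\begin{aligned}
E\operatorname{dist}^2(u,\mathcal D)&\le K\tau^2+\sum_{j\in T}s_j+(1+\delta)F(\theta)\sum_{j\notin T}s_j\\
&\le(1+\delta)^2\Big[\Gamma b+F(\theta)E\sum_i\lambda_i^2n_i\Big]\\
&\le(1+\delta)^2\Big[\delta+E\sum_i\lambda_i^2w_i\Big]\le(1+\delta)^2(1-\epsilon/2+\delta).
\end{aligned}$$

Together with (4), this gives $EZ_l\le1-\epsilon/4+3\delta$. Each $Z_l$ is $r$-Lipschitz in $h$, so for $C_\epsilon$ large,

$$EZ\le\max_lEZ_l+r\sqrt{2\log\lceil1/\delta\rceil}\le1-\epsilon/4+4\delta .$$

By Lemma B.1, with probability at least $1-\eta$ we have $\|Az\|\ge\epsilon/4-8\delta=\epsilon/20$ on $\mathcal S$. This proves (a).

For (b), Chernoff's bound [16] gives $m_i\ge(1-\epsilon/4)M/N_c$ for all $i$, with probability at least $1-\eta/2$. Condition on the $m_i$ and take the $\theta$ that attains $\psi(\kappa/n)$. Then $w_i\le n\psi(\kappa/n)$, and (a) applies with $\epsilon/2$ and $\eta/2$. □

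*Proof of Theorem 3.4:* Take $\delta=\epsilon/6$, $b=\beta/m$ and $f(z)=\tau\|z\|_1$, and let $\mathcal S$ be the unit sphere. Then $Z\le\max_{\lambda\in\Lambda}\operatorname{dist}(v(\lambda),[-\tau,\tau]^N)$. Apply Proposition 3.2 to a maximizer. Since $\sum_js_j\le n/m$, we get

$$EZ\le\delta+(1+\delta)\sqrt{nF(\theta)/m}.$$

Insert this in Lemma B.1 and divide by $1+\delta$ to obtain (7).

The error $z=\hat a-a$ satisfies $\|Az\|\le2\Delta$. Since $\|\hat a\|_1\le\|a\|_1$, it also satisfies $\|z\|_1\le2\sqrt K\|z\|+2\sigma_K(a)$. Substituting in (7) gives

$$\epsilon\|z\|\le2\Delta+2\theta\sqrt{\beta/m}\,\sigma_K(a).$$

This implies (8), because $2\theta\sqrt\kappa\le\sqrt m$.

For (9), take $\epsilon=1/4$ and $\theta^2=2\log(n/\kappa)$, so that $nF(\theta)\le\kappa$. With probability at least $1-\eta/2$, every cluster supplies at least $M/(2N_c)$ rows. Discard the surplus rows and apply (8) with $\Delta=0$ and failure probability $\eta/2$. □

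### C. Proof of Theorem 3.5

Let $T$ be the support of $a$. Put $D=N_c\kappa\ge1$, $d=n/\beta\ge K$ and $L=\lceil\log(8d/\eta)\rceil$. Let $X=\sqrt{N_c}\,\Psi_I^Tg$, where $I$ is a uniformly chosen cluster and $g\sim N(0,I_n)$. Then $EXX^T$ is the identity.

*Step 1: independent rows.* Select each row of $\Phi$ independently with probability $\pi=M/(2N)$. Except with probability $e^{-cM}$, this selection can be coupled to lie inside a uniform selection of $M$ rows. In each cluster it spans a Haar subspace of dimension $\mathrm{Bin}(n,\pi)$.

On the other hand, a Poisson number of copies of $X$, with mean $M/(2e)$, spans independent Haar subspaces of dimension $\min\{n,\mathrm{Poi}(n\pi/e)\}$ in the clusters. We have

$$\Pr[\mathrm{Poi}(n\pi/e)\ge n]\le(n\pi/e)^n/n!\le\pi^n .$$

The ratio of the binomial to the Poisson probabilities is log-concave on $\{0,\dots,n\}$, and it is at least $1$ at $n$. So the difference between the binomial and truncated Poisson probabilities changes sign at most once, from negative to positive. The binomial law therefore dominates.

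Consequently, except with probability $2e^{-cM}$, we may assume that the row space of $A$ contains the first $\lfloor M/12\rfloor$ terms of an infinite sequence of independent copies of $X$.

*Step 2: one batch.* Let $S$ be the average of $XX^T$ over $p$ copies. Let $z$ be a fixed unit vector supported on $T$. Then $\|\Psi_iz\|^2\le\sum_{j\in T}B_{ij}\le\kappa$ and $\sum_i\|\Psi_iz\|^2=1$. The numbers $t_j=\beta^{-1}\sum_iB_{ij}\|\Psi_iz\|^2$ lie in $[0,1]$ and sum to $d$.

Centered Gaussian vectors $U,U'$ satisfy

$$E\|U\|^l\|U'\|^l\le2^ll!\,\big(E\|U\|^2\,E\|U'\|^2\big)^{l/2}.$$

Conditioning on $I$, we obtain for integers $l\ge2$

$$E\|X_T\langle X,z\rangle\|^l\le2^ll!\,D^{l-1},\qquad E\big|\sqrt KX_j\langle X,z\rangle\big|^l\le2^ll!\,t_jD^{l-1}.\tag{15}$$

The vector Bernstein inequality [19] states that independent centered Euclidean vectors $U_k$ with $\sum_kE\|U_k\|^l\le l!\sigma^2R^{l-2}/2$ for all $l\ge2$ satisfy $\Pr(\|\sum_kU_k\|\ge x)\le2e^{-x^2/(2\sigma^2+2Rx)}$. Hence

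$$\Pr\big[\|(Sz-z)_T\|>1/4\big]\le2e^{-cp/D}.\tag{16}$$

For $j\notin T$, the variable $\sqrt KX_j\langle X,z\rangle$ is centered. By (15), its moment generating function at $\pm\zeta$, with $\zeta=1/(64D)$, is at most $e^{8t_jD\zeta^2}$. Therefore

$$E\cosh\big(p\zeta\sqrt K(Sz)_j\big)-1\le e^{t_jp\zeta/8}-1\le t_je^{p\zeta/8}.$$

Sum over $j$, and use Markov's inequality with $\cosh x-1\ge e^x/4$ for $x\ge2$. For $y\ge1/4$ this gives

$$\Pr\big[\sqrt K\|(Sz)_{T^c}\|_\infty>y\big]\le4d\,e^{-py/(128D)}.\tag{17}$$

The bound is trivial when $p\zeta y<2$.

*Step 3: an approximate certificate.* Let $z_0=\operatorname{sgn}a$ and $L_k=\lceil2^{-k}L\rceil$. At stage $k=0,\dots,3L-1$, draw fresh batches of size $\lceil C_1DL_k\rceil$ until one of them, $S_k$, satisfies

$$\|(z_k-S_kz_k)_T\|\le\|z_k\|/4,\qquad\sqrt K\|(S_kz_k)_{T^c}\|_\infty\le2^{k-2}\|z_k\|.$$

Then set $z_{k+1}=(z_k-S_kz_k)_T$, extended by zero. By (16) and (17), for a large absolute $C_1$, each attempt fails with conditional probability at most $e^{-2L_k}$.

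If $R_k$ counts the failures at stage $k$, the conditional expectation of $e^{L_kR_k}$ is at most $(1-e^{-1})^{-1}\le e$. So $\sum_kL_kR_k\le4L$ except with probability $e^{-L}$. Since $\sum_kL_k\le5L$, the construction then uses $O(DL)$ rows.

We have $\|z_k\|\le4^{-k}\sqrt K$. The vector $\xi=\sum_kS_kz_k$ lies in the span of the rows used, and

$$\xi_T=(z_0-z_{3L})_T,\qquad\|\xi_{T^c}\|_\infty\le1/2.$$

*Step 4: uniqueness.* Take one further batch $S$, of size $p=\lceil C_1DL\rceil$. By (15) with $l=2$, we have $\|E(X_TX_T^T)^2\|\le8D$. Hence $\|Ee^{-\zeta X_TX_T^T}\|\le e^{-\zeta+4D\zeta^2}$ for every $\zeta>0$. The matrix Laplace transform bound [20], with $\zeta=1/(16D)$, gives

$$\Pr[\lambda_{\min}(S_{TT})\le1/2]\le Ke^{-p/(64D)}\le e^{-L}.$$

Also,

$$E\|S_{TT^c}\|_F^2=p^{-1}E\|X_T\|^2\|X_{T^c}\|^2\le8N_cnK/p\le8d\le e^L .$$

So $\|S_{TT^c}\|_F\le e^L$ except with probability $e^{-L}$.

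If the constant in the theorem is large enough, all the events above, including that of Step 1, hold with probability at least $1-4e^{-L}\ge1-\eta$. In that case every row used lies in the row space of $A$.

Let $\nu\ne0$ belong to $\ker A$. From $S\nu=0$ we get $\|\nu_T\|\le2e^L\|\nu_{T^c}\|_1$, and in particular $\nu_{T^c}\ne0$. From $\langle\xi,\nu\rangle=0$ and $K\le e^L$ we get

$$|\langle\operatorname{sgn}a,\nu\rangle|\le\big(\tfrac12+2e^L4^{-3L}\sqrt K\big)\|\nu_{T^c}\|_1\le\tfrac34\|\nu_{T^c}\|_1 .$$

Hence $\|a+\nu\|_1>\|a\|_1$. □

## REFERENCES

[1] S. Lee and A. Ortega, "Joint optimization of transport cost and reconstruction for spatially-localized compressed sensing in multi-hop sensor networks," in *APSIPA ASC*, 2010.

[2] E. Candès and J. Romberg, "Sparsity and incoherence in compressive sampling," *Inverse Problems*, 2007.

[3] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

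[4] A. Eftekhari, H. L. Yap, C. Rozell, and M. Wakin, "The restricted isometry property for random block diagonal matrices," arXiv:1210.3395.

[5] I. Y. Chun and B. Adcock, "Uniform recovery from subgaussian multi-sensor measurements," arXiv:1610.05758.

[6] N. Koep, A. Behboodi, and R. Mathar, "The restricted isometry property of block diagonal matrices for group-sparse signal recovery," arXiv:1901.06214.

[7] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[8] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[9] H. Monajemi and D. Donoho, "Sparsity/undersampling tradeoffs in anisotropic undersampling, with applications in MR imaging/spectroscopy," arXiv:1702.03062.

[10] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, 1985.

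[11] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi, "A novel Gaussian min-max theorem and its applications," arXiv:2402.07356.

[12] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[13] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, 2014.

[14] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[15] E. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, 2006.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[17] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *AISTATS*, 2016.

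[18] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[19] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[20] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
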